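\documentclass[12pt]{article}

\usepackage[sort]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Sharp Limits on the Gain from Large Bridge Exponents under Orthogonal and Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized bridge prior lets the penalty exponent exceed two in order to
handle dense signals. We determine how much can be gained in this way, over all
proper hyperpriors with exponent at most $k$, in two settings with known error
variance. For orthogonal designs we find the exact infimum of the risk of the
posterior mean at every coefficient vector. No normal scale mixture improves on
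coordinatewise oracle ridge regression, and larger exponents can multiply that
risk by no less than a sharp constant, approximately $0.58$. For standard
Gaussian designs we take coefficients with random signs and a common magnitude
$\mu\ge\sigma$, where $n\sigma^2$ is the error variance. The best posterior
contraction rate per coordinate is then $\mu$, $\sigma+\mu/k$ or $\sigma$,
according as the limit of $n/p$ lies in $(0,1/2)$, $(1/2,1)$ or $(1,\infty)$.
The possible gain is therefore unbounded in the middle regime. An explicit
bridge prior attains all three rates without knowledge of $\mu$. The original
hierarchical prior, with fixed gamma hyperparameters, signal size and error
variance, does not obtain the gain.
\end{abstract}

\newpage

\section{Introduction}

Bridge regression \citep{fran:frie:1993} adds the penalty
$\lambda\sum_j|\beta_j|^\alpha$ to the residual sum of squares. Its Bayesian
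versions replace the penalty by an exponential power prior and mix over the
tuning parameters \citep{park:case:2008,pols:etal:2014}. When $\alpha\le2$ the
prior is a scale mixture of normals \citep{west:1987}, as are the horseshoe
\citep{carv:etal:2010} and the spike-and-slab lasso \citep{rock:geor:2018}.

\citet{xian:jone:2017} leave this family. They give each coefficient its own
$\lambda_j$ and draw $\alpha$ from an interval $[k_1,k_2]$ whose upper end may
exceed two, and they report that this helps when the signal is dense. The
evidence is numerical. Their theorems concern tail robustness in one dimension
and posterior consistency for sparse signals with $p=o(n)$. We ask how large
the benefit of $k_2>2$ can be under any choice of hyperprior, and whether it can
extend consistency to dense signals with $p>n$.

The closest earlier results concern the posterior mode under a convex penalty.
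\citet{wang:etal:2020} and \citet{weng:male:2020} expand the asymptotic risk of
optimally tuned bridge estimators under Gaussian designs, the second paper
treating dense signals. \citet{cele:mont:2022} and \citet{tan:etal:2026} give
lower bounds over classes of convex penalties. These results do not cover
hierarchical priors, which are in general neither log-concave nor of product
form. Lower bounds for posterior contraction are known for particular priors at
sparse vectors \citep{cast:vaar:2012,cast:etal:2015,bhat:etal:2016}. Our bounds
hold for every proper hyperprior, including those that make the local
parameters dependent, and they are matched by upper bounds. Throughout, the
error variance is known.

For orthogonal designs we show that no amount of mixing over scales and
exponents up to $k_2$ gives a posterior mean with smaller risk than the best
unmixed prior with exponent $k_2$. This is an exact statement for every $n$, $p$
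and coefficient vector. We deduce that, relative to ridge regression with oracle
coordinatewise penalties, the smallest possible risk ratio is the minimum risk
of the estimator of \citet{katz:1961} for a nonnegative normal mean, about
$0.58$. The main tool is total positivity \citep{karl:1968}, which
\citet{case:stra:1981} applied to the related problem of a bounded normal mean.

For Gaussian designs and coefficients of equal magnitude with random signs, the
answer depends on the limit of $n/p$. Provided the coefficients are at least one
standard error in size, the exponent has no effect on the best contraction rate
when the limit is below $1/2$ or above $1$. Between these values the best rate
decreases like $1/k_2$ until it reaches the noise level. The threshold $n=p/2$
is familiar from the recovery of sign vectors by linear programming
\citep{dono:tann:2010,mang:rech:2011,chan:etal:2012}, and our upper bound uses
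the same geometry. The main new point is that no hyperprior can move the
threshold or improve on $1/k_2$. We also show that the gain is lost under priors
that are not too small near the truth, such as the prior of Xiang and Jones.

Section~\ref{sec:hm} defines the class of priors. Sections~\ref{sec:risk}
and~\ref{sec:contraction} state the results for orthogonal and Gaussian designs,
and Section~\ref{sec:remarks} discusses their scope. The appendices contain the
proofs.

\section{Hierarchical Model}
\label{sec:hm}

Let $X$ be an $n\times p$ matrix and suppose that
\[
Y=X\beta^0+\gamma^{-1/2}\varepsilon,\qquad \varepsilon\sim\text{N}(0,I_n),
\]
where the precision $\gamma$ is known, as in the theorems of
\citet{xian:jone:2017}. Put $\sigma^2=1/(n\gamma)$. We write $\|\cdot\|_k$ for
the usual $\ell_k$ norm, $\|\cdot\|=\|\cdot\|_2$, and $Z$ for a standard normal
variable, with density $\phi$ and distribution function $\Phi$.

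For $0<\alpha,\tau<\infty$ let $\nu_{\alpha,\tau}$ be the distribution on $\R$
with density proportional to $\exp(-|u/\tau|^\alpha)$. Let $\nu_{\infty,\tau}$
be uniform on $[-\tau,\tau]$ and let $\nu_{\alpha,0}$ be the point mass at zero.
For $2\le k\le\infty$, the class $\cP_k$ consists of all priors of the form
\begin{equation}
\label{eq:class}
\beta_j\mid\alpha,\tau\stackrel{ind}{\sim}\nu_{\alpha_j,\tau_j},
\qquad (\alpha,\tau)\sim H,
\end{equation}
where $H$ is any probability distribution on $(0,k]^p\times[0,\infty)^p$. The
posterior under $\nu$ is $Q_\nu(\cdot\mid y)$ and its mean is $\hat\beta_\nu$.

The prior of Xiang and Jones belongs to $\cP_{k_2}$. It has a common exponent
$\alpha\sim\text{Unif}(k_1,k_2)$, with $0<k_1\le1$ and $k_2\ge2$, and
\begin{equation}
\label{eq:xj}
\tau_j=\left(\frac{2}{\gamma\lambda_j}\right)^{1/\alpha},\qquad
\lambda_j\stackrel{iid}{\sim}\tfrac12\text{Gamma}(e_1,f_1)+\tfrac12\text{Gamma}(e_2,f_2).
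\end{equation}
The class $\cP_2$ contains every proper global-local normal scale mixture. The
class $\cP_\infty$ contains every mixture of products of symmetric unimodal
distributions, including the symmetric priors of \citet{step:2017}.

We may always take $\alpha_j=k$ in \eqref{eq:class}, because $\nu_{\alpha,\tau}$
is a scale mixture of the $\nu_{k,t}$ whenever $\alpha\le k$. For finite $k$
this follows from Bernstein's theorem, since $x\mapsto\exp(-x^{\alpha/k})$ is
completely monotone. For $k=\infty$ it is Khintchine's representation of a
symmetric unimodal law as a mixture of uniforms.

\section{Theory}
\label{sec:theory}

We first study the posterior mean when the design is orthogonal, and then the
whole posterior when $p$ is proportional to $n$.

\subsection{Risk of the Posterior Mean}
\label{sec:risk}

For one observation $Y\sim\text{N}(\theta,1)$, write
$R(d,\theta)=E\{d(Y)-\theta\}^2$. Let $d_{k,\tau}$ be the posterior mean under
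the unmixed prior $\nu_{k,\tau}$, and set
\[
\rho_k(\theta)=\inf_{\tau\ge0}R(d_{k,\tau},\theta).
\]

\begin{theorem}
\label{thm:envelope}
Suppose $X^TX=nI_p$. For every $2\le k\le\infty$ and every $\beta^0\in\R^p$,
\[
\inf_{\nu\in\cP_k}E\|\hat\beta_\nu-\beta^0\|^2
=\sigma^2\sum_{j=1}^p\rho_k(\beta^0_j/\sigma).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:envelope}.
\end{proof}

The rules $d_{2,\tau}$ are linear, so $\rho_2(\theta)=\theta^2/(1+\theta^2)$.
Thus the risk of ridge regression with oracle coordinatewise penalties is a
lower bound, at every $\beta^0$, for all normal scale mixtures. To describe what
larger exponents add, put $h=\phi/\Phi$ and
\[
K(t)=1-t\,Eh(t+Z),\qquad c_\star=\inf_{t\ge0}K(t).
\]
The function $K$ is the risk of the estimator of \citet{katz:1961}. Numerical
integration gives $c_\star\approx0.58$. The proofs use only
$1/2\le c_\star<0.63$, which we verify.

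\begin{theorem}
\label{thm:constant}
\begin{enumerate}
\item[(a)] For every $\theta$, $\rho_k(\theta)$ is nonincreasing in $k$ and
tends to $\rho_\infty(\theta)$, and
\[
c_\star\,\rho_2(\theta)\le\rho_\infty(\theta)\le c_\star .
\]
Consequently
$\inf_{2\le k<\infty}\inf_{\theta\ne0}\rho_k(\theta)/\rho_2(\theta)=c_\star$.
\item[(b)] For every $\theta$,
$\rho_\infty(\theta)\ge\{(1+\theta^2)e^{-\theta^2}\}^{1/2}\rho_2(\theta)$.
\item[(c)] For fixed $2\le k<\infty$, as $|\theta|\to\infty$,
\[
\rho_k(\theta)=1-\frac{(k-1)^2}{\theta^2}+o(\theta^{-2}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:constant}.
\end{proof}

By (c), each $k>2$ does improve on all normal scale mixtures once the
coefficients are large enough, although for fixed $k$ the improvement vanishes
in the limit. The factor $(k-1)^2$ also appears in the low-noise expansion for
the mode \citep{weng:male:2020}. By (b), there is little to gain from effects
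that are small relative to their standard error. If $|\beta_j^0|\le\sigma/2$ for
all $j$, no exponent and no hyperprior reduces the oracle ridge risk by as much
as two percent.

\subsection{Posterior Contraction}
\label{sec:contraction}

The following conditions are in force in this section: (i) the entries of $X$
are independent $\text{N}(0,1)$ variables and $n/p\to\delta\in(0,\infty)$, with
$\delta\notin\{1/2,1\}$; (ii) $\beta_j^0=s_jb_j$, where the $b_j$ are nonrandom
and the signs $s_j$ are independent and uniform on $\{-1,1\}$; (iii) $X$, $s$
and $\varepsilon$ are independent; and (iv) $\min_jb_j\ge\mu\ge\sigma$. The
quantities $b$, $\mu$, $\gamma$ and $k\in[2,\infty]$ may change with $n$. The
prior may depend on all of them and on $X$, but not on $s$ or $\varepsilon$. If
it does not depend on $X$, then by symmetry the results also hold for any fixed
signs. Define
\[
r_k=\begin{cases}
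\mu, & 0<\delta<1/2,\\
\sigma+\mu/k, & 1/2<\delta<1,\\
\sigma, & \delta>1.
\end{cases}
\]

\begin{theorem}
\label{thm:lower}
There is $c>0$, depending only on $\delta$, such that for every sequence of
priors $\nu\in\cP_k$, with probability tending to one,
\[
Q_\nu\left(\|\beta-\beta^0\|\le c\sqrt p\,r_k\mid y\right)\le e^{-p}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:contraction}.
\end{proof}

For coefficients of equal magnitude the bound is attained by the prior with
density
\begin{equation}
\label{eq:opt}
\nu^\dagger(\beta)\propto\exp\left\{-\sigma^{-1}p^{1-1/k}\|\beta\|_k\right\},
\end{equation}
which does not involve $\mu$. For finite $k$ this is a completely monotone
function of $\sum_j|\beta_j|^k$, so it is a bridge prior with exponent $k$ and a
hyperprior on a common $\lambda$. For $k=\infty$ it is a mixture of uniform
distributions on centered cubes, and is a calibration of the democratic prior of
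\citet{elvi:etal:2017}. In both cases $\nu^\dagger\in\cP_k$.

\begin{theorem}
\label{thm:upper}
Suppose $b_j=\mu$ for all $j$. There is $C<\infty$, depending only on $\delta$,
such that with probability tending to one,
\[
Q_{\nu^\dagger}\left(\|\beta-\beta^0\|>C\sqrt p\,r_k\mid y\right)\le e^{-p}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:contraction}.
\end{proof}

For example, fix $\mu$ and $\gamma$, and let $b_j=\mu$ and $1/2<\delta<1$. Then
some sequence of priors in $\cP_k$ is consistent for the loss
$\|\beta-\beta^0\|^2/p$ if and only if $k\to\infty$. The rate $\sigma$ is
attainable if and only if $k$ is at least of order $\sqrt n$. Our last result
shows that widening the range of the exponent is not enough.

\begin{theorem}
\label{thm:thick}
Let $\delta<1$ and $1\le B<\infty$. Suppose that $\nu\in\cP_\infty$ is at least
$(B\mu)^{-p}$ times Lebesgue measure on the cube $b+[-\mu/2,\mu/2]^p$. There is
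$c>0$, depending only on $\delta$ and $B$, such that with probability tending to
one,
\[
Q_\nu\left(\|\beta-\beta^0\|\le c\sqrt p\,\mu\mid y\right)\le e^{-p}.
\]
This applies to the prior \eqref{eq:xj} when $b_j=\mu$ for all $j$, the numbers
$\mu,\gamma,e_1,f_1,e_2,f_2$ are fixed, and $2\le k_2\le e^p$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:contraction}.
\end{proof}

\begin{remark}
These obstructions come from the prior and not from a lack of information. Let
$\mu$ and $\gamma$ be fixed and $b_j=\mu$. A point of $\{-\mu,\mu\}^p$ with $j$
wrong signs fits the data as well as $\beta^0$ with probability at most
$(1+j\gamma\mu^2)^{-n/2}$. Splitting the sum at $j=\sqrt p$ shows that
$\sum_{j\ge1}\binom pj(1+j\gamma\mu^2)^{-n/2}\to0$. Least squares over
$\{-\mu,\mu\}^p$ therefore recovers $\beta^0$ exactly, with probability tending
to one, for every $\delta>0$.
\end{remark}

\section{Final Remarks}
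\label{sec:remarks}

The proposal of \citet{xian:jone:2017} to allow exponents above two has a
benefit that no normal scale mixture can reproduce. Under orthogonality the
benefit is at most a factor $1/c_\star$ in risk. For Gaussian designs with
$1/2<\delta<1$ and coefficients of equal magnitude, it is of order
$\min(k_2^2,\mu^2/\sigma^2)$ in the squared contraction rate. To obtain it one
needs a prior that is very small near the truth, as \eqref{eq:opt} is when
$\mu/\sigma$ is large.

Several questions are not settled here. Theorems~\ref{thm:lower}
and~\ref{thm:thick} concern the posterior distribution and give no lower bound
for its mean. Theorem~\ref{thm:upper} requires equal magnitudes. We have not
treated the boundary ratios $\delta=1/2$ and $\delta=1$, an unknown precision,
or correlated designs such as those in the simulations of Xiang and Jones.

\begin{appendix}

\section{Proof of Theorem \ref{thm:envelope}}
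\label{app:envelope}

For a symmetric prior $\nu$ on $\R$ let $\bar\nu$ be the law of $|U|$, where
$U\sim\nu$. Given $Y\mid U\sim\text{N}(U,1)$, the posterior mean is the odd
function
\begin{equation}
\label{eq:mean}
d_\nu(y)=\frac{\Lambda_\nu'(y)}{\Lambda_\nu(y)}=E\{|U|\tanh(y|U|)\mid y\},
\qquad
\Lambda_\nu(y)=\int\cosh(uy)e^{-u^2/2}\,\bar\nu(du).
\end{equation}

\begin{lemma}
\label{lem:cross}
Let $\nu_1$ and $\nu_2$ be symmetric priors. Suppose that for each $c>0$ there
is an interval in $[0,\infty)$, possibly empty or a single point, such that
$\bar\nu_1-c\bar\nu_2$ is nonpositive on it and nonnegative off it. Then there
are no $0<y_1<y_2$ with $d_{\nu_1}(y_1)>d_{\nu_2}(y_1)$ and
$d_{\nu_1}(y_2)<d_{\nu_2}(y_2)$.
\end{lemma}

\begin{proof}
The kernel $\cosh(uy)=\sum_iu^{2i}y^{2i}/(2i)!$ is strictly totally positive for
$u\ge0$ and $y>0$, by the composition formula. We use its variation diminishing
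property \citep[Chapter~5]{karl:1968}: the transform of a signed measure has no
more sign changes than the measure, and if the two numbers are equal, then the
signs occur in the same order. Hence $\Lambda_{\nu_1}-c\Lambda_{\nu_2}$ changes
sign at most twice on $(0,\infty)$, and if twice, then in the order $+,-,+$.

If $y_1$ and $y_2$ were as described, $r=\Lambda_{\nu_1}/\Lambda_{\nu_2}$ would
satisfy $r'(y_1)>0>r'(y_2)$. There would then be $y_3\in(y_1,y_2)$ and $c$ with
$r(y_3)>c>\max\{r(y_1),r(y_2)\}$. This gives the signs $-,+,-$, a contradiction.
\end{proof}

Fix $\theta>0$. Let $\nu_*$ be uniform on $\{-\theta,\theta\}$, with posterior
mean $d_*(y)=\theta\tanh(\theta y)$. For $Y\sim\text{N}(\theta,1)$ we have
$Eg(Y)=e^{-\theta^2/2}E\{g(Z)e^{\theta Z}\}$, and $(1-\tanh x)e^x=\sech x$ is
even. It follows that for every odd $d$ with finite risk,
\begin{equation}
\label{eq:pyth}
R(d,\theta)=\theta^2e^{-\theta^2/2}E\sech(\theta Z)+E\{d(Y)-d_*(Y)\}^2 .
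\end{equation}

\begin{lemma}
\label{lem:one}
If $\nu$ is a scale mixture of the $\nu_{k,\tau}$, then
$R(d_\nu,\theta)\ge\rho_k(\theta)$ for every $\theta$.
\end{lemma}

\begin{proof}
Since $\rho_k(0)=0$ and both sides are even, we may assume $\theta>0$. Put
$d_{k,\infty}(y)=y$. The laws $\bar\nu_{k,\tau}$ have monotone likelihood ratio
in $\tau$. By \eqref{eq:mean}, for each $y>0$ the map $\tau\mapsto d_{k,\tau}(y)$
is therefore a continuous increasing bijection from $[0,\infty]$ to $[0,y]$. By
dominated convergence, allowing $\tau=\infty$ does not change the infimum that
defines $\rho_k$. Since $d_\nu(y)$ is a weighted average of the $d_{k,\tau}(y)$,
it also lies in $[0,y]$. Define $t_\nu(y)$ and $t_*(y)$ in $[0,\infty]$ by
\[
d_{k,t_\nu(y)}(y)=d_\nu(y),\qquad d_{k,t_*(y)}(y)=\min\{d_*(y),y\}.
\]

We claim that $t_\nu$ is nondecreasing. Fix $0<\tau<\infty$, and let $f$ and
$f_\tau$ be the densities of $\bar\nu$ and $\bar\nu_{k,\tau}$ on $(0,\infty)$.
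For finite $k$ the ratio $f/f_\tau$ is a positive mixture of exponential
functions of $u^k$, and so is convex in $u^k$. For $k=\infty$, $f$ is
nonincreasing and $f_\tau$ is constant on $(0,\tau]$ and zero afterwards. In
either case $\{f<cf_\tau\}$ is an interval. An atom of $\nu$ at zero contributes
a positive sign, so Lemma~\ref{lem:cross} applies to $(\nu,\nu_{k,\tau})$. It
rules out $t_\nu(y_1)>\tau>t_\nu(y_2)$ for $y_1<y_2$, which proves the claim.

Lemma~\ref{lem:cross} also applies to $(\nu_{k,\tau},\nu_*)$, with the interval
$\{\theta\}$. It rules out $t_*(y_1)<\tau<t_*(y_2)$ for $y_1<y_2$, so $t_*$ is
nonincreasing. Consequently, for all $y,y'>0$,
\[
\min\{t_\nu(y),t_*(y)\}\le\max\{t_\nu(y'),t_*(y')\}.
\]
Let $\tau_0\in[0,\infty]$ be the supremum of the left side. Then $\tau_0$ lies
between $t_\nu(y)$ and $t_*(y)$ for every $y>0$. Thus $d_{k,\tau_0}(y)$ lies
between $d_\nu(y)$ and $\min\{d_*(y),y\}$. Because $d_\nu(y)\le y$, it lies
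between $d_\nu(y)$ and $d_*(y)$. Now \eqref{eq:pyth} gives
$R(d_\nu,\theta)\ge R(d_{k,\tau_0},\theta)\ge\rho_k(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envelope}]
The vector $W=X^TY/(n\sigma)$ is sufficient and has independent
$\text{N}(\beta_j/\sigma,1)$ coordinates. Under a prior in $\cP_k$, $\beta_j$ is
independent of $W_{-j}$ given $\tau$. The conditional law $\nu_j$ of
$\beta_j/\sigma$ given $W_{-j}$ is therefore a scale mixture of the $\nu_{k,t}$,
and $\hat\beta_{\nu,j}=\sigma d_{\nu_j}(W_j)$. Under the true parameter, $W_j$
is independent of $W_{-j}$. Applying Lemma~\ref{lem:one} conditionally on
$W_{-j}$ and summing over $j$ gives the lower bound. The priors
$\bigotimes_j\nu_{k,\tau_j}$, with nearly optimal fixed $\tau_j$, give equality.
\end{proof}

\section{Proof of Theorem \ref{thm:constant}}
\label{app:constant}

We may assume $\theta>0$, and we start with (b).

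\begin{proof}[Proof of (b)]
Since $\cosh x\le e^{x^2/2}$, we have
$E\sech(\theta Z)\ge(1+\theta^2)^{-1/2}$. Substitute this in \eqref{eq:pyth}.
\end{proof}

\begin{proof}[Proof of (a)]
Monotonicity in $k$ follows from Theorem~\ref{thm:envelope}, as the classes are
nested. For fixed $\tau$ we have $d_{k,\tau}\to d_{\infty,\tau}$ pointwise and
$|d_{k,\tau}(y)|\le|y|$, so $\rho_k(\theta)\to\rho_\infty(\theta)$.

The function $h$ is positive and convex, and $h'(x)=-h(x)\{x+h(x)\}$ lies in
$(-1,0)$ \citep{samp:1953}. Stein's identity gives
$K(t)=E\{Z+h(t+Z)\}^2\ge E(Z^2;Z>0)$. Also
$Eh(t+Z)\le h(0)+EZ_-<1.2$ for $t\ge0$. Hence
\begin{equation}
\label{eq:K}
K(t)\ge1/2\quad(t\ge0),\qquad K(t)\ge0.7\quad(0\le t\le1/4).
\end{equation}
Jensen's inequality, applied given the sign of $Z$, yields
\[
2Eh(1+Z)\ge h(1-\sqrt{2/\pi})+h(1+\sqrt{2/\pi})\ge h(0.21)+h(1.8)>0.66+0.08 .
\]
Thus $1/2\le c_\star\le K(1)<0.63$.

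Consider the uniform prior on $[-a,a]$, where $a=\theta+t$ and $t\ge0$. Put
$m(y)=\Phi(a-y)-\Phi(-a-y)$ and $\psi=m'/m$, so that
$d_{\infty,a}(y)=y+\psi(y)$. As in \citet{hart:2004}, Stein's identity gives
\begin{align}
R(d_{\infty,a},\theta)&=1+E\{\psi(Y)^2+\psi'(Y)+(Y-\theta)\psi(Y)\}\nonumber\\
&=1+E\frac{m''(Y)+(Y-\theta)m'(Y)}{m(Y)}=1-tA_1-(a+\theta)A_2,
\label{eq:hart}
\end{align}
where $A_1=E\{\phi(a-Y)/m(Y)\}$ and $A_2=E\{\phi(a+Y)/m(Y)\}$. Since $h$
decreases,
\[
0\le\frac{\phi(a-y)}{m(y)}-h(a-y)=h(a-y)\frac{\Phi(-a-y)}{m(y)}
\le\frac{\phi(a+y)}{m(y)} .
\]
Therefore $0\le A_1-Eh(t+Z)\le A_2$, and \eqref{eq:hart} becomes
\begin{equation}
\label{eq:sandwich}
K(t)-2aA_2\le R(d_{\infty,a},\theta)\le K(t).
\end{equation}
The right inequality shows that $\rho_\infty(\theta)\le c_\star$.

It remains to prove $\rho_\infty\ge c_\star\rho_2$. If $\theta^2\le2$, part (b)
gives $\rho_\infty/\rho_2\ge\sqrt3/e>0.63$. Suppose $\theta\ge\sqrt2$. For
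$a<\theta$, \eqref{eq:mean} shows that $d_{\infty,a}\le d_{\infty,\theta}\le d_*$
on $(0,\infty)$, so by \eqref{eq:pyth} we need only consider $a=\theta+t$ with
$t\ge0$. As $\int_0^{\sqrt2}e^{-u^2/2}du>1$,
\[
m(y)=2\phi(y)\int_0^a\cosh(uy)e^{-u^2/2}\,du\ge2\phi(y).
\]
Hence $2A_2\le\int\phi(y-\theta)\phi(y+a)/\phi(y)\,dy=e^{-a\theta}$, and
\[
(1+\theta^2)\,2aA_2\le(\theta+\theta^3)e^{-\theta^2}(1+t/\theta)e^{-t\theta}
\le3\sqrt2\,e^{-2}e^{-t/\sqrt2}<0.58\,e^{-t/\sqrt2}.
\]
Here we used that $(\theta+\theta^3)e^{-\theta^2}$ decreases and
$\theta-1/\theta\ge1/\sqrt2$ for $\theta\ge\sqrt2$. The last expression is below
$0.7$ for all $t\ge0$ and below $1/2$ for $t\ge1/4$. By \eqref{eq:K} it is at
most $K(t)$. So \eqref{eq:sandwich} gives
$R(d_{\infty,a},\theta)\ge K(t)\theta^2/(1+\theta^2)\ge c_\star\rho_2(\theta)$.
The final assertion of (a) follows because $\rho_2(\theta)\to1$ as
$\theta\to\infty$.
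\end{proof}

\begin{proof}[Proof of (c)]
Let $0<\tau<\infty$, $V(u)=|u/\tau|^k$, $d=d_{k,\tau}$ and $\psi(y)=d(y)-y$.
Draw $Y\sim\text{N}(\theta,1)$ and then draw $U$ from the posterior given $Y$.
Differentiating the convolution $\phi*e^{-V}$ gives
\[
\psi(y)=-E\{V'(U)\mid y\},\qquad
\psi'(y)=\Var\{V'(U)\mid y\}-E\{V''(U)\mid y\}.
\]
Since $R(d,\theta)=1+E\psi(Y)^2+2E\psi'(Y)$, the law of total variance yields
\begin{equation}
\label{eq:expand}
0\le R(d,\theta)-\left[1+\{EV'(U)\}^2-2EV''(U)\right]\le2\Var V'(U).
\end{equation}
The posterior density is a unit normal density times a log-concave function. Its
absolute central moments of order $r\ge1$ are therefore at most $E|Z|^r$
\citep[Theorem~5.1]{bras:lieb:1976}. In particular
$0\le d'(y)=\Var(U\mid y)\le1$.

Call $\tau$ centered if $|d(\theta)-\theta|\le2$. For such $\tau$, every moment
of $U-\theta$ is bounded uniformly in $\theta$ and $\tau$, so $U/\theta\to1$ in
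every $L^r$. With $v=V'(\theta)$ we have
$V'(U)=v\,\text{sgn}(U)|U/\theta|^{k-1}$ and
$V''(U)=(k-1)(v/\theta)|U/\theta|^{k-2}$. Thus \eqref{eq:expand} gives,
uniformly over centered $\tau$,
\begin{equation}
\label{eq:quad}
R(d,\theta)=1+v^2\{1+o(1)\}-2(k-1)\frac v\theta\{1+o(1)\}.
\end{equation}
Any $\tau$ with $R(d,\theta)\le1$ is centered, because $d$ is 1-Lipschitz.
Minimizing \eqref{eq:quad} over $v$ proves the lower bound.

For the upper bound choose $\tau$ so that $v=(k-1)/\theta$, which is at most one
for large $\theta$. At $y=\theta$ the posterior mode $u_0$ solves
$u_0+V'(u_0)=\theta$, so $|u_0-\theta|\le v$. Monotonicity of $V'$ and
integration by parts give
\[
E\{(U-u_0)^2\mid y=\theta\}\le E[(U-u_0)\{U+V'(U)-\theta\}\mid y=\theta]=1 .
\]
So this $\tau$ is centered, and \eqref{eq:quad} applies.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:thick}}
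\label{app:contraction}

Constants in this appendix depend only on $\delta$, and also on $B$ in the last
proof, and $n$ is taken sufficiently large. The first lemma collects standard
facts about the design.

\begin{lemma}
\label{lem:design}
There are $c_0\in(0,1]$ and $D\ge1$ such that the following hold with
probability tending to one.
\begin{enumerate}
\item[(a)] $\|X\|_{op}\le2(\sqrt n+\sqrt p)$ and $\|\varepsilon\|^2\le2n$.
\item[(b)] If $\delta<1$, then for every index set $J$ with $|J|\le p/D^2$ and
every $z\in\R^J$ there is $w\in\ker X$ with $w_J=z$ and
$\|w_{J^c}\|_\infty\le D\|z\|/\sqrt p$.
\item[(c)] If $\delta<1/2$, there is $w\in\ker X$ with $c_0\le s_jw_j\le1$ for
all $j$.
\item[(d)] If $\delta>1/2$, then $\|Xw\|\ge c_0\sqrt n\|w\|$ whenever
$s_jw_j\ge0$ for all $j$. If $\delta>1$, this holds for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the case $\delta>1$ of (d) follow from the law of large numbers and
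the usual bounds on Gaussian singular values \citep{davi:szar:2001}.

For (b) we use Kashin's theorem \citep[see][Chapter~6]{pisi:1989}. For each
$\delta'<1$ there is $C_0\ge1$ such that, with probability tending to one, a
uniformly random subspace of $\R^p$ of dimension at most $\delta'p$ satisfies
$\|x\|\le C_0\|x\|_1/\sqrt p$ for all its elements. Apply this to the row space
of $X$ and put $D=2C_0$. For $x$ in the row space,
$\|x_J\|_1\le\sqrt{|J|}\,\|x\|\le\|x\|_1/2$, and hence
\[
|z^Tx_J|\le\|z\|\,\|x\|\le D\|z\|\,\|x_{J^c}\|_1/\sqrt p .
\]
By the Hahn--Banach theorem there is $w_{J^c}$, of the stated size, with
$w_{J^c}^Tx_{J^c}=-z^Tx_J$ for all such $x$. Setting $w_J=z$ gives a vector
orthogonal to the row space.

For the rest we use the comparison theorem of \citet{gord:1985}, in the form
given by \citet{thra:etal:2015}. If the matrix $G$ and the vectors $g$ and
$\tilde g$ have independent standard normal entries, and $u$ and $w$ range over
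compact sets, then for every real $x$,
\[
P\left(\min_u\max_wu^TGw<x\right)
\le2P\left(\min_u\max_w\{\|w\|g^Tu+\|u\|\tilde g^Tw\}\le x\right).
\]
Let $\tilde X=X\,\text{diag}(s)$, which is again standard Gaussian. For (d) take
$G=\tilde X^T$, let $u$ range over the nonnegative unit vectors, and let $w$
range over all unit vectors. The min-max on the right is at least
$\|\tilde g\|-\|g_-\|=\sqrt n-\sqrt{p/2}+o_P(\sqrt n)$, which proves (d).

For (c) take $G=\tilde X$, $\|u\|=1$ and $w\in[0,1]^p$. The choice
$w_j=\min\{(\tilde g_j)_+/A,1\}$ shows that the min-max on the right is at least
\[
\frac pA\left[E\{Z\min(Z_+,A)\}-\{\delta E\min(Z_+,A)^2\}^{1/2}+o_P(1)\right].
\]
As $A\to\infty$ the constant in brackets tends to $1/2-\sqrt{\delta/2}>0$. So for
some $c_1\in(0,1]$, with probability tending to one,
$\|(\tilde X^Tu)_+\|_1\ge c_1p$ for all unit $u$. By (a),
$\|\tilde X^Tu\|_1\le4p$. If $c_0\le c_1/8$, the maximum of $u^T\tilde Xw$ over
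$w\in[c_0,1]^p$ is then positive for every unit $u$. No hyperplane strictly
separates the compact convex set $\tilde X[c_0,1]^p$ from the origin, so the set
contains the origin.
\end{proof}

Write $\Delta=\beta-\beta^0$. The likelihood is proportional to
\[
L(\Delta)=\exp\left\{-\tfrac12\|\varepsilon-\gamma^{1/2}X\Delta\|^2\right\},
\]
and as a function of $\Delta$ it does not involve $s$. For an integer $m$ and a
length $0<\ell<\mu$, to be chosen in each argument, let
$\mathcal B=\{\|\Delta\|\le\ell\sqrt m\}$. For an index set $S$ of size $m$ put
$T=S^c$ and $\mathcal C_S=\{\|\Delta_T\|_\infty\le\ell\}$. The
$\binom pm\le2^p$ sets $\mathcal C_S$ cover $\mathcal B$. For $z\in\R^S$ define
\[
I_z(t)=\int_{[-t,t]^T}L(z,u)\,du ,
\]
where $(z,u)$ is the vector with $\Delta_S=z$ and $\Delta_T=u$.

\begin{lemma}
\label{lem:pack}
If $q=p-m-n>0$ and $M\ge3$, then $I_z(M\ell)\ge(M/3)^qI_z(\ell)$.
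\end{lemma}

\begin{proof}
Give $\ker X_T$, whose dimension is at least $q$, the supremum norm. In its ball
of radius $(M-1)\ell$ take a maximal set of points at mutual distances greater
than $2\ell$. The balls of radius $2\ell$ about these points cover that ball, so
there are at least $\{(M-1)/2\}^q\ge(M/3)^q$ points. The corresponding
translates of $[-\ell,\ell]^T$ are disjoint and lie in $[-M\ell,M\ell]^T$. The
function $L(z,\cdot)$ has integral $I_z(\ell)$ over each.
\end{proof}

Represent the prior by \eqref{eq:class} with all exponents equal to $k$. Values
of $\tau$ having $\tau_j=0$ for some $j\in T$ give no mass to $\mathcal C_S$, and
we discard them when working with $S$. For the others let $f_\tau$ be the
density of $\beta_T$ given $\tau$, and put
\[
f_\tau^*=f_\tau\big((b_j-\ell)_{j\in T}\big).
\]
The density is nonincreasing in each $|\beta_j|$, so $f_\tau\le f_\tau^*$ on
$\mathcal C_S$.

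\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove the bound with $r_k$ replaced by $\sigma$ for all $\delta$, by $\mu$ for
$\delta<1/2$, and by $\mu/k$ for $\delta<1$ and $k<\infty$. The theorem follows,
since $\sigma+\mu/k\le2\max(\sigma,\mu/k)$.

\medskip\noindent\textit{Step 1: the rate $\sigma$.}
Take $m=\lfloor p/2\rfloor$ and $\ell=\sigma/(2M+1)$. By
Lemma~\ref{lem:design}(a), $e^{-C_1p}\le L\le1$ when $\|\Delta\|\le\sigma\sqrt p$.
Fix $S$, $\tau$ and $\Delta_S$ with $\|\Delta_S\|\le\ell\sqrt m$. The integral
of $Lf_\tau$ over $\|\Delta_T\|_\infty\le\ell$ is at most
$f_\tau^*(2\ell)^{p-m}$. On the box
$\{-\sigma\le s_j\Delta_j\le-\ell,\ j\in T\}$ we have $f_\tau\ge f_\tau^*$,
because $\sigma\le\mu$. The integral over this box is at least
$e^{-C_1p}f_\tau^*(2M\ell)^{p-m}$. Integrating over $(\tau,\Delta_S)$ and summing
over $S$ gives $Q_\nu(\mathcal B\mid y)\le2^pe^{C_1p}M^{-p/2}$. This is at most
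$e^{-p}$ for a large constant $M$.

\medskip\noindent\textit{Step 2: a criterion for $\delta<1$.}
Let $m=\lfloor\eta p\rfloor$ with $0<\eta\le(1-\delta)/8$, so that
$q\ge(1-\delta)p/2$. Fix $M\ge3$ with $(M/3)^{(1-\delta)/2}\ge4e$. Given $S$,
call $\tau$ \emph{movable} if there is $v\in\ker X$ with $v_S=0$ and
\begin{equation}
\label{eq:movable}
f_\tau(\beta^0_T+v_T+u)\ge f_\tau^*\qquad\text{for all }u\in[-M\ell,M\ell]^T .
\end{equation}
Let $H_S$ be the prior law of $(\tau,\Delta_S)$, restricted to the values of
$\tau$ not discarded. Define the finite measure
\[
W_S(d\tau,dz)=f_\tau^*\,I_z(\ell)\,H_S(d\tau,dz),
\]
and let $|W_S|$ be its total mass. Then $\int_{\mathcal C_S}L\,d\nu\le|W_S|$.
Translation by $v$ leaves $L$ unchanged, so \eqref{eq:movable} and
Lemma~\ref{lem:pack} give
\[
\int L\,d\nu\ge\int_{\tau\text{ movable}}f_\tau^*\,I_z(M\ell)\,H_S(d\tau,dz)
\ge(4e)^p\,W_S(\tau\text{ movable}).
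\]
We conclude that $Q_\nu(\mathcal B\mid y)\le2^{p+1}(4e)^{-p}\le e^{-p}$ whenever
\begin{equation}
\label{eq:criterion}
W_S(\tau\text{ not movable})\le|W_S|/2\qquad\text{for every }S\text{ of size }m.
\end{equation}

\medskip\noindent\textit{Step 3: the rate $\mu$ for $\delta<1/2$.}
Require also $D\sqrt\eta\le c_0/2$, and take $\ell=c_0\mu/\{8(M+1)\}$. Let $w^0$
be the vector in Lemma~\ref{lem:design}(c). Part (b) supplies $w^1\in\ker X$ with
$w^1_S=w^0_S$ and $\|w^1_T\|_\infty\le c_0/2$. Put $v=-\mu(w^0-w^1)/4$. Then
$v_S=0$ and $-\mu/2\le s_jv_j\le-c_0\mu/8$ for $j\in T$. If $|u_j|\le M\ell$, it
follows that
\[
0\le s_j(\beta_j^0+v_j+u_j)\le b_j-\ell .
\]
Thus every $\tau$ is movable, and \eqref{eq:criterion} holds.

\medskip\noindent\textit{Step 4: the rate $\mu/k$ for $\delta<1$ and $k<\infty$.}
Condition on $\varepsilon$ and on a design satisfying Lemma~\ref{lem:design}(b).
The signs remain independent and uniform. Put
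\[
\zeta=\frac1{3D^2},\qquad t=\frac{\zeta\mu}{16k},\qquad
\ell=\frac{\zeta t}{4(M+1)},
\]
and take $\eta\le\zeta$ small enough that $\binom pm\le e^{\zeta^2p/16}$.

Fix $S$, $s_S$ and $\tau$. For $j\in T$ let $a_j=kb_j^{k-1}/\tau_j^k$. Let
$J\subset T$ index the $\lceil\zeta p\rceil$ largest $a_j$, with ties broken by
index, and put $A=\sum_{j\in J}a_j$. Then
\begin{equation}
\label{eq:top}
\zeta\sum_{j\in T}a_j\le A,\qquad \max_{j\in T\setminus J}a_j\le\frac A{\zeta p}.
\end{equation}
Since $|J\cup S|\le p/D^2$, there is $w\in\ker X$ with $w_J=s_J$, $w_S=0$ and
$\|w\|_\infty\le1$. Choose it as a function of $(X,S,J,s_J)$ alone, and let
$v=-tw$.

For $j\in T$ and $|u_j|\le M\ell$,
\[
|\beta_j^0+v_j+u_j|\le b_j(1+x_j),\qquad x_j=\frac{M\ell-ts_jw_j}{b_j},
\qquad |x_j|\le\frac{2t}{b_j}\le\frac1k .
\]
We have $(1+x_j)^k\le e^{kx_j}\le1+kx_j+k^2x_j^2$ and
$(1-\ell/b_j)^k\ge1-k\ell/b_j$. Therefore
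\begin{align*}
\log\frac{f_\tau^*}{f_\tau(\beta_T^0+v_T+u)}
&\le\sum_{j\in T}\left(\frac{b_j}{\tau_j}\right)^k
\left\{(1+x_j)^k-(1-\ell/b_j)^k\right\}\\
&\le\sum_{j\in T}a_j\left\{(M+1)\ell+\frac{4kt^2}\mu-ts_jw_j\right\}\\
&=t\sum_{j\in T}a_j\left(\frac\zeta2-s_jw_j\right)
\le-t\Big(\frac A2+\sum_{j\in T\setminus J}a_js_jw_j\Big).
\end{align*}
So $\tau$ is movable unless the last sum is less than $-A/2$. Given $s_J$, that
sum is a Rademacher sum whose squared coefficients total at most
$A^2/(\zeta^2p)$, by \eqref{eq:top}. By Hoeffding's inequality, $\tau$ fails to
be movable with probability at most $e^{-\zeta^2p/8}$ over $s_T$.

The measure $W_S$ does not depend on $s_T$. Hence, by Fubini's theorem and
Markov's inequality, the inequality in \eqref{eq:criterion} fails for a given $S$
with probability at most $2e^{-\zeta^2p/8}$. A union bound over $S$ shows that
\eqref{eq:criterion} holds with probability at least $1-2e^{-\zeta^2p/16}$. The
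radius $\ell\sqrt m$ is of order $\sqrt p\,\mu/k$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $|x|_k=p^{-1/k}\|x\|_k$. The posterior density is proportional to $e^{-F}$,
where
\[
F(\beta)=\tfrac12\|\varepsilon-\gamma^{1/2}X\Delta\|^2+p|\beta|_k/\sigma .
\]
This function is convex. If its minimum $F_*$ is attained at $\beta_*$, then
$F\{(\beta+\beta_*)/2\}-F_*\le\{F(\beta)-F_*\}/2$. A change of variables gives
$\int e^{-(F-F_*)/2}\le2^p\int e^{-(F-F_*)}$. By Markov's inequality the
posterior probability of $F>F_*+4p$ is at most $2^pe^{-2p}\le e^{-p}$.

Now work on the event of Lemma~\ref{lem:design}, and consider any $\beta$ with
$F(\beta)\le F_*+4p$. Since $F_*\le F(\beta^0)$,
\[
\tfrac12\|\varepsilon-\gamma^{1/2}X\Delta\|^2+p(|\beta|_k-\mu)/\sigma\le n+4p .
\]
Also $|\beta|_k\ge|\beta|_2\ge\mu-|\Delta|_2$. It follows that
\begin{equation}
\label{eq:basic}
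|\beta|_k\le a:=\mu+C_2\sigma,\qquad
\frac{\|X\Delta\|^2}{np}\le C_3(\sigma^2+\sigma|\Delta|_2).
\end{equation}
The first inequality gives $|\Delta|_2\le(2+C_2)\mu$, which settles
$\delta<1/2$. For $\delta>1$, the second inequality and
Lemma~\ref{lem:design}(d) give $|\Delta|_2\le C\sigma$.

Suppose $1/2<\delta<1$. Let $\Delta^+$ agree with $\Delta$ where $s_j\Delta_j>0$
and vanish elsewhere. Then $|\Delta^+_j|\le C_2\sigma+(|\beta_j|-a)_+$. For
$2\le k<\infty$ and $x\ge0$ we have $(1+x)^k\ge(kx/2)^2$, so
\[
\frac1p\sum_{j=1}^p(|\beta_j|-a)_+^2
\le\frac{4a^2}{k^2}\left(\frac{|\beta|_k}a\right)^k\le\frac{4a^2}{k^2}.
\]
For $k=\infty$ the left side is zero. In both cases $|\Delta^+|_2\le C_4r_k$.
Applying Lemma~\ref{lem:design}(d) to $\Delta^+-\Delta$, and then part (a) and
\eqref{eq:basic}, we obtain
\[
|\Delta|_2\le|\Delta^+|_2+\frac{\|X\Delta\|+\|X\Delta^+\|}{c_0\sqrt{np}}
\le C_5\left\{r_k+(\sigma|\Delta|_2)^{1/2}\right\}.
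\]
As $\sigma\le r_k$, this implies $|\Delta|_2\le Cr_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thick}]
Take $\eta=\min\{(1-\delta)/8,D^{-2}\}$, $m=\lfloor\eta p\rfloor$ and
$\ell=\mu/(4M)$ with $M\ge3$. Then $q-m\ge(1-\delta)p/2$. A symmetric unimodal
density is at most $1/(2|x|)$ at $x$, so $f_\tau^*\le\mu^{-(p-m)}$ and
\[
\int_{\mathcal B\cap\mathcal C_S}L\,d\nu\le\mu^{-(p-m)}I^*,\qquad
I^*=\sup_{\|z\|\le\ell\sqrt m}I_z(\ell).
\]
Let $\|z\|\le\ell\sqrt m$ and $z'\in[-\ell,\ell]^S$. By
Lemma~\ref{lem:design}(b) there is $w\in\ker X$ with $w_S=z'-z$ and
$\|w_T\|_\infty\le2\ell\le\mu/4$. Translating by $w$ and applying
Lemma~\ref{lem:pack} gives
\[
I_{z'}(\mu/2)\ge I_z(\mu/4)\ge(M/3)^qI_z(\ell).
\]
The prior is invariant under changes of sign, so the assumed lower bound also
holds on $\beta^0+[-\mu/2,\mu/2]^p$. Integrating over $z'$ yields
\[
\int L\,d\nu\ge(B\mu)^{-p}(2\ell)^m(M/3)^qI^* .
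\]
Dividing and summing over $S$,
\[
Q_\nu(\mathcal B\mid y)\le2^pB^p(2M)^m(3/M)^q\le(6B)^pM^{-(1-\delta)p/2},
\]
which is at most $e^{-p}$ for a large constant $M$.

Finally, consider \eqref{eq:xj}. The event that $\alpha\in[1,2]$ and all
$\lambda_j\in[1,2]$ has prior probability at least $c_2^p/k_2\ge(c_2/e)^p$. On
this event the conditional density of $\beta$ is at least $c_3^p$ on
$[\mu/2,3\mu/2]^p$. The constants $c_2,c_3>0$ depend only on
$\mu,\gamma,e_1,f_1,e_2,f_2$, so the hypothesis holds with a fixed $B$.
\end{proof}

\end{appendix}

\end{document}
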